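# A SHORT PROOF OF THE LINEAR BOUNDS FOR THE EMPIRICAL DISTRIBUTION FUNCTION OF INDEPENDENT RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Van Zuijlen (1982) estimated the probability that the empirical df of independent, not necessarily identically distributed random vectors stays, at the observations, below or above a fixed multiple of the averaged df. Both estimates are proved here in a few lines from Markov's inequality, with smaller constants, in every dimension and without assuming continuity. His univariate theorems for continuous df's follow at once. For continuous univariate df's we also find the best second-order term in the upper bound, and we obtain a failure probability for the lower bound that is only twice Wellner's estimate for the i.i.d. case.

*AMS subject classifications.* Primary 60E15; secondary 62G30.
*Key words and phrases.* Linear bounds, multivariate empirical df, independent non-identically distributed observations, factorial moments.

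## 1. Introduction.

Fix $N,d\in\mathbb N$, and let $X_1,\dots,X_N$ be independent random vectors in $\mathbb R^d$ with distribution functions (df's) $F_1,\dots,F_N$. Inequalities between vectors are read coordinatewise. The empirical df and the averaged df are

$$\mathbb F_N(x)=N^{-1}\#\{n: X_n\le x\},\qquad \bar F_N(x)=N^{-1}\sum_{n=1}^N F_n(x),\tag{1.1}$$

and $\bar X$ denotes a random vector with df $\bar F_N$.

A *linear bound* is an inequality $\mathbb F_N\le\beta^{-1}\bar F_N$ or $\mathbb F_N\ge\beta\bar F_N$, with $0<\beta<1$, which holds on a suitable random set with high probability. Such bounds allow one to replace $\mathbb F_N$ by $\bar F_N$ inside an unbounded score function. This is how they are used in the theory of rank statistics; see Ruymgaart and van Zuijlen (1978).

For i.i.d. real observations with a continuous df, Daniels (1945) showed that the upper bound fails with probability exactly $\beta$. Chang (1964) found the exact failure probability of the lower bound, and Wellner (1978) showed that it is at most $e\beta^{-1}e^{-1/\beta}$. Real observations with different df's were treated by van Zuijlen (1976, 1978) and, for the upper bound, by Marcus and Zinn (1984). The univariate upper bound has reappeared in multiple testing. There Barber and Samworth (2025, Theorem 4) obtain, under a more general hypothesis, a failure probability of at most $\beta+2\beta^2$.

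Our subject is the main result of van Zuijlen (1982): the bivariate linear bounds, his Theorems 2.4 and 2.6, together with their univariate forms, his Theorems 2.3 and 2.5. His proof conditions on one observation and counts the others lying below it. For the upper bound this count is controlled by a fourth-moment inequality from van Zuijlen (1976). For the lower bound it is compared with a binomial variable by a theorem of Hoeffding (1956), after which an inequality of Wellner (1978) is applied. We know of no other proof of the bivariate statements.

We keep van Zuijlen's conditioning and dispense with all three auxiliary results. For the upper bound we take a factorial moment whose order is *half* the number of points needed for a violation, and the estimate reduces to a power of $2\beta$. For the lower bound we evaluate the generating function of the count at $\beta$ itself, which gives the required expression directly. Both tools are standard. The factorial moment method is developed in Schmidt, Siegel and Srinivasan (1995), and the generating function method is that of Chernoff (1952). Our contribution is the way they are applied here.

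Section 2 contains the complete proofs of the four theorems and relies on no outside result. Section 3, which is not needed for that purpose, sharpens the univariate statements. We do not treat the other results of van Zuijlen (1982). As in his Theorems 2.4 and 2.6, the bounds for $d\ge2$ concern the observations and certain regions adjoining them, rather than all of $\mathbb R^d$. Continuity of the df's is assumed only where it is mentioned.

## 2. Linear bounds in arbitrary dimension.

Put

$$m(x)=N\bar F_N(x),\qquad T_n(x)=\#\{j\ne n: X_j\le x\},\qquad T_n=T_n(X_n),$$

so that $N\mathbb F_N(X_n)=T_n+1$. The probabilities to be estimated are

$$P_d=P\big(T_n+1\le \beta^{-1}m(X_n),\ \ n=1,\dots,N\big),\tag{2.1}$$

$$\tilde P_d=P\big(\max(T_n,1)\ge\beta\, m(X_n),\ \ n=1,\dots,N\big).\tag{2.2}$$

For continuous df's and $d=1,2$ these are van Zuijlen's $P_1,P_2,\tilde P_1,\tilde P_2$; see Remark 2.1.

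For fixed $x$, the count $T_n(x)$ is a sum of independent indicators and is independent of $X_n$. Its mean $\mu=m(x)-F_n(x)$ satisfies

$$m(x)-1\le\mu\le m(x).\tag{2.3}$$

Suppose that, for all $n$ and $x$, the $n$th inequality in (2.1), or in (2.2), fails with conditional probability at most $g(x)$ given $X_n=x$. Then

$$P(\text{some inequality fails})\le\sum_{n=1}^N Eg(X_n)=N\,Eg(\bar X).\tag{2.4}$$

This is van Zuijlen's first step. The following lemma will supply $g$.

**Lemma 2.1.** *Let $T$ be a finite sum of independent indicators, and let $\mu=ET$. Then, for integers $i$ and $r$,*

$$P(T\ge i)\le\frac{\mu^r}{i(i-1)\cdots(i-r+1)},\qquad 1\le r\le i,\tag{2.5}$$

$$P(T\le i)\le\beta^{-i}e^{-(1-\beta)\mu},\qquad i\ge0,\quad 0<\beta<1.\tag{2.6}$$

**Proof.** Let $p_j$ be the means of the indicators. The product $T(T-1)\cdots(T-r+1)$ counts the ordered $r$-tuples of distinct successes, so its mean is at most $(\sum p_j)^r=\mu^r$. Also $E\beta^T=\prod(1-(1-\beta)p_j)\le e^{-(1-\beta)\mu}$. Apply Markov's inequality to each of these two variables. □

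### Part A: *The upper bound.*

**Theorem 2.1.** *Let $0<\beta<\frac12$ and $a_i=N\,P\big(i\beta\le m(\bar X)<(i+1)\beta\big)$. For all $N$, $d$ and $F_1,\dots,F_N$,*

$$1-P_d\ \le\ \sum_{i=0}^{N-1}(2\beta)^{\lceil i/2\rceil}a_i\ \le\ a_0+\frac{8\beta}{(1-2\beta)^4}\sum_{i=1}^{N-1}\frac{a_i}{i^2}.\tag{2.7}$$

**Proof.** Given $X_n=x$, put $i=\lfloor m(x)/\beta\rfloor$. The $n$th inequality in (2.1) fails exactly when $T_n(x)\ge i$, which is impossible if $i\ge N$. For $i\ge1$ take $r=\lceil i/2\rceil$ in (2.5). Each factor of the denominator is at least $(i+1)/2$, while $\mu\le m(x)<(i+1)\beta$. Hence

$$P(T_n(x)\ge i)\le(2\beta)^{\lceil i/2\rceil}.$$

This also holds for $i=0$, so (2.4) gives the first inequality in (2.7). For the second, put $s=2\beta$ and use $r\ge i/2$ in

$$r^2s^{r-1}\le\sum_{k\ge1}k^2s^{k-1}=\frac{1+s}{(1-s)^3}\le\frac1{(1-s)^4}.\qquad\square$$

Theorem 2.4 of van Zuijlen (1982) is the outer inequality in (2.7), for $d=2$ and continuous df's, with $14$ in place of $8$.

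**Corollary 2.1.** *For $d=1$, continuous df's and $0<\beta<\frac12$,*

$$1-P_1\le\beta+\frac{4\beta^2}{1-2\beta}.\tag{2.8}$$

**Proof.** Here $m(\bar X)$ is uniform on $[0,N]$, so $a_i\le\beta$. Sum the middle expression in (2.7) as a geometric series. □

This contains his Theorem 2.3, in which the last term is $\frac73\pi^2\beta^2(1-2\beta)^{-4}$.

### Part B: *The lower bound.*

Write $\rho=\beta^{-1}e^{1-1/\beta}$, and note that $\rho<1$ for $0<\beta<1$.

**Theorem 2.2.** *Let $0<\beta<1$ and $b_i=N\,P\big(i<\beta\, m(\bar X)\le i+1\big)$. For all $N$, $d$ and $F_1,\dots,F_N$,*

$$1-\tilde P_d\le e^{1-\beta}\sum_{i\ge1}\rho^{\,i}\,b_i.\tag{2.9}$$

**Proof.** Given $X_n=x$, let $i$ be the integer with $i<\beta m(x)\le i+1$. The $n$th inequality in (2.2) fails exactly when $i\ge1$ and $T_n(x)\le i$. By (2.3) we have $\mu>i/\beta-1$, so (2.6) gives

$$P(T_n(x)\le i)\le\beta^{-i}e^{-(1-\beta)(i/\beta-1)}=e^{1-\beta}\rho^{\,i}.$$

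Now apply (2.4). □

Here $\rho^i=\exp(-i/\beta-i\log\beta+i)$, and $b_i=0$ for $i\ge N\beta$. Thus Theorem 2.6 of van Zuijlen (1982) is (2.9), for $d=2$, continuous df's and $\beta\le\frac13$, with $e$ in place of $e^{1-\beta}$. His $q_i$ is our $b_i/N$.

**Corollary 2.2.** *For $d=1$, continuous df's and $0<\beta<1$,*

$$1-\tilde P_1\le 2e^2\beta^{-2}e^{-1/\beta}.\tag{2.10}$$

**Proof.** The right side equals $2e\rho/\beta$, which exceeds $1$ if $\rho>\frac12$. If $\rho\le\frac12$, use $b_i\le1/\beta$ and $\sum_{i\ge1}\rho^i\le2\rho$ in (2.9). □

Since $2e^2<15$, this contains his Theorem 2.5, which has the constant $15$.

**Remark 2.1.** Van Zuijlen also expresses (2.1) and (2.2) as inequalities on random regions. The two forms agree because $\bar F_N$ is nondecreasing, as we now check.

His region for the upper bound is the union of $\{\mathbb F_N=0\}$ and the sets $\{x\ge X_n:\mathbb F_N(x)=\mathbb F_N(X_n)\}$. The inequality $\mathbb F_N\le\beta^{-1}\bar F_N$ is trivial on the first set. It holds on each of the others exactly when it holds at $X_n$. For $d=1$ this region is the whole line.

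His region for the lower bound consists of $\{\mathbb F_N=1\}$, the observations, and the sets $\{x\le X_n:N\mathbb F_N(x)=T_n\}$ for those $n$ with $T_n\ge1$. The inequality $\mathbb F_N\ge\beta\bar F_N$ is trivial on the first set. On the event in (2.2), every other point $x$ of the region satisfies, for some $n$,

$$N\mathbb F_N(x)\ge\max(T_n,1)\ge\beta m(X_n)\ge\beta m(x).$$

Conversely, if the df's are continuous, then almost surely no two observations agree in any coordinate. We then recover the $n$th inequality of (2.2) by taking $x=X_n$ if $T_n=0$, and by letting $x$ increase strictly to $X_n$ if $T_n\ge1$.

For $d=1$ and continuous df's, this second region is almost surely $[\min_n X_n,\infty)$. In that case $m(X_n)$ has no atoms, so it does not matter whether the inequality is taken to be strict.

## 3. Sharper bounds for the univariate empirical df.

In this section $d=1$ and the df's are continuous. The variables $U_n=m(X_n)$ are then independent, take values in $[0,N]$, and satisfy

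$$\sum_{n=1}^N P(U_n\in I)=\text{length of }I\qquad\text{for every interval } I\subset[0,N].\tag{3.1}$$

Lemma 2.1 can therefore be applied to fixed intervals, and no conditioning is needed.

The first theorem measures how far Daniels' value $\beta$ can be exceeded when the df's differ. In their setting, Barber and Samworth (2025, Theorem 4 and Proposition 5) place the coefficient of $\beta^2$ between $\frac14$ and $2$; their upper estimate holds for all $\beta$. A union bound over subsets, similar to the one below, was used by Chi, Ramdas and Wang (2022) for negatively dependent uniform variables. Treating the interval $[0,\beta)$ separately is what produces the exact coefficient here.

**Theorem 3.1.** *Let $\pi(\beta)$ be the supremum of $1-P_1$ over all $N$ and all continuous univariate df's $F_1,\dots,F_N$. For $0<\beta<1/e$,*

$$1-(1-\beta^2)e^{-\beta}\ \le\ \pi(\beta)\ \le\ \beta+\frac{\beta^2}2+\frac{e^2\beta^3}{1-e\beta}.\tag{3.2}$$

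*In particular, $\pi(\beta)=\beta+\frac12\beta^2+O(\beta^3)$ as $\beta\downarrow0$.*

**Proof.** If the $n$th inequality in (2.1) fails and $k=T_n+1$, then at least $k$ of the $U_j$ are smaller than $k\beta$. So either some $U_j$ lies in $[0,\beta)$, or for some $k\ge2$ at least $k$ of them lie in $[\beta,k\beta)$. By (3.1), and (2.5) with $r=i=k$,

$$1-P_1\le\beta+\sum_{k\ge2}\frac{(k-1)^k}{k!}\beta^k.$$

The term $k=2$ is $\beta^2/2$. For $k\ge3$ use $(k-1)^k/k!\le e^{k-1}$. This proves the right-hand inequality.

For the left-hand one, take $N\ge2$. Let $X_1$ be uniform on $[0,\beta]\cup[N-1+\beta,N]$, and let $X_2,\dots,X_N$ be uniform on $[\beta,N-1+\beta]$. Then $m(x)=x$ on $[0,N]$. An inequality in (2.1) fails if $X_1<\beta$, and also if at least two of the other observations lie in $[\beta,2\beta)$. The number of observations in that interval is independent of $X_1$, and it converges in law to a Poisson variable with mean $\beta$ as $N\to\infty$. Therefore

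$$\pi(\beta)\ge\beta+(1-\beta)\big(1-(1+\beta)e^{-\beta}\big)=1-(1-\beta^2)e^{-\beta}.\qquad\square$$

The second theorem removes a factor of order $\beta^{-1}$ from (2.10). The result is twice the estimate of Wellner (1978) for the i.i.d. case. The proof returns to the reduction to order statistics used in van Zuijlen (1976).

**Theorem 3.2.** *For $d=1$, continuous df's and $0<\beta<1$,*

$$1-\tilde P_1\le2e\beta^{-1}e^{-1/\beta}.\tag{3.3}$$

**Proof.** Suppose that the $n$th inequality in (2.2) fails, and put $k=\max(T_n,1)$. Then $k/\beta<U_n\le N$. Every $j$ with $U_j\le k/\beta$ has $X_j<X_n$, so at most $k$ of the $U_j$ lie in $[0,k/\beta]$.

For fixed $k$ with $k/\beta<N$, the number of $U_j$ in this interval has mean $k/\beta$, by (3.1). By (2.6), it is at most $k$ with probability at most $\beta^{-k}e^{-(1-\beta)k/\beta}=\rho^k$. Summing over $k\ge1$ gives

$$1-\tilde P_1\le\min\{1,\rho/(1-\rho)\}\le2\rho.\qquad\square$$
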